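# Exact Order of Neumann Spectral Gaps on Degenerating Subanalytic Feasible Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Langevin algorithms on a non-convex feasible region depend on the spectral gap of a Neumann problem. When the region is obtained by smoothing, relaxing or thickening a singular constraint at scale $t$, this gap may vanish as $t\to0$, and its order has been known only for special geometries. We prove a single law for all semialgebraic, and more generally globally subanalytic, families of bounded sets. Each Neumann eigenvalue is either zero for small $t$, or lies between two constant multiples of a finite product $t^{a_0}(\log\frac1t)^{a_1}(\log\log\frac1t)^{a_2}\cdots$ with rational exponents. No boundary regularity is needed. The sets may have any positive dimension and may carry a bounded subanalytic density. At fixed temperature and for a bounded objective, the same law governs the reflected Langevin diffusion on regions with connected interior. We also show that iterated logarithms of every depth occur. The proof reduces each set, up to constant factors, to an electrical ladder whose rungs are problems of lower dimension.

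## 1 Introduction

Consider the constrained problem

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad x\in K, \tag{1}$$

where neither $f$ nor the compact set $K$ needs to be convex. Langevin methods for (1) simulate the diffusion with generator $\beta^{-1}\Delta-\nabla f\cdot\nabla$, reflected at $\partial K$. It relaxes to the Gibbs distribution $\pi\propto e^{-\beta f}\mathbf 1_K$ at the rate

$$\lambda_*=\inf_{\phi\in W^{1,2}(K^\circ)}\frac{\int|\nabla\phi|^2\,d\pi}{\beta\,\mathrm{Var}_\pi(\phi)}. \tag{2}$$

Sato et al. (2022) analyze reflected gradient Langevin dynamics on smooth non-convex regions and obtain an iteration bound proportional to $\lambda_*^{-3}$. They suggest smoothing non-smooth constraints, and they leave the order of $\lambda_*$ open. The sampler of Vempala and Wibisono (2026) for non-convex bodies also takes the Neumann gap as an input.

The gap depends on both $\beta$ and $K$. We study its dependence on $K$, which becomes an issue as soon as a constraint is regularized. Typical regularizations are

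$$K_t=\{x: g_i(x)\le t\ \ \forall i\},\qquad K_t=\{x:\mathrm{dist}(x,S)\le t\},\qquad K_t=\Big\{x:\sum_i(x_i^2+t^2)^{q/2}\le1\Big\},$$

where the $g_i$ are polynomials, $S$ is a compact semialgebraic set such as a set of sparse vectors or low-rank matrices, and $q$ is rational. As $t\to0$, families of this kind can develop necks, sheets and cusps at many nested scales. We show that, whatever the singularities, a bounded subanalytic family with connected interiors satisfies

$$\lambda_*(K_t)\asymp t^{a_0}\prod_{j=1}^{J}\Big(\log_j\frac1t\Big)^{a_j},\qquad a_0,\dots,a_J\in\mathbb Q, \tag{3}$$

for fixed $\beta$ and bounded $f$. Here $\log_j$ is the $j$-fold logarithm, and $\asymp$ means equality up to constant factors.

| | Families | Information on small eigenvalues |
|---|---|---|
| Jimbo and Morita (1992), Arrieta (1995) | dumbbells with prescribed channels | leading asymptotics |
| Dai and Yoshikawa (2025) | certain degenerations of Riemann surfaces | logarithmic asymptotics |
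| Gromov (1992) | semialgebraic | bound on their number, power lower bounds |
| This work | all bounded globally subanalytic | two-sided law (3) |

Table 1: Small Laplace eigenvalues of degenerating sets.

**Our Contributions** Theorem 3.4 proves the law (3) for every non-zero Neumann eigenvalue of a bounded globally subanalytic family. It covers singular sets, sets of lower dimension and bounded subanalytic densities, and it has a version that is uniform in any number of parameters. To our knowledge, even the existence of the first exponent $a_0$ was not known for general families.

Theorem 4.1 shows that the scale in (3) cannot be shortened. For every $J$ there are semialgebraic domains in $\mathbb R^{2J}$ whose gap has order $1/\log_J(1/t)$, and fractional powers of $\log(1/t)$ also occur. Eigenvalues therefore behave differently from volumes, whose order is always $t^a(\log\frac1t)^b$ with an integer $b\ge0$ (Comte et al., 2000).

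**Related Works on Neumann Eigenvalues** The closest work is Gromov (1992), who studied the spectra of semialgebraic sets by cutting them into boundedly many well-behaved pieces. Valette and Valette (2021a) proved that each bounded connected subanalytic domain has a positive gap. The opposite regime, with $K$ fixed and $\beta\to\infty$, is treated by Holley et al. (1989), Avelin et al. (2022) and Wang and Zhu (2026), among others.

Our proof borrows several ideas. Its geometric input is the preparation theorem (Parusiński, 1994; Lion and Rolin, 1997) and the regular vector theorem of Valette (2005), whose inductive use of Lipschitz graphs we follow. Lemma 3.9 is a form of Lipschitz triviality (Mostowski, 1985; Halupczok and Yin, 2018). Replacing a space by a network through local Poincaré inequalities goes back to Kanai (1986); see also Grigor'yan and Saloff-Coste (2005). Our one-dimensional estimates are in the spirit of Muckenhoupt (1972) and Boas and Straube (1988), and Appendix A is related to the contraction groups of Kuhlmann (1994). The new step is to evaluate the resulting networks, which have infinitely many scales, while losing only a bounded factor.

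## 2 Our Setting: Tame Families and Their Spectra

**Notation** We call a set or function *tame* if it is globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions on compact boxes, and it is closed under Boolean operations and projections (van den Dries and Miller, 1996).

All objects depend on a parameter $p$ in a tame set, which we usually suppress. "Tame" means jointly tame in $p$ and the other variables. Constants in $\lesssim$, $\asymp$ and $O(1)$, Lipschitz constants, and numbers of pieces are independent of $p$. We split the parameter set into finitely many tame parts whenever convenient. We write $\log_0s=s$ and $\ell(x)=\log(1+|x|)$.

Let $M\subset\mathbb R^d$ be tame of dimension at most $m$, and let $w\ge0$ be a density on $M$. Integrals over $M$ use the Hausdorff measure $\mathcal H^m$, and $\nabla$ is the tangential gradient. Put $w(A)=\int_{A\cap M}w$, $\|\phi\|^2=\int_M\phi^2w$ and $\mathcal E(\phi)=\int_M|\nabla\phi|^2w$. The *Neumann eigenvalues* are

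$$\mu_k(M,w)=\inf_{\dim V=k+1}\ \sup_{0\ne\phi\in V}\frac{\mathcal E(\phi)}{\|\phi\|^2}, \tag{4}$$

where $V$ ranges over spaces of locally Lipschitz functions on $M$ on which $\|\cdot\|$ is a finite norm. For open $M$, $m=d$ and $w=1$, these are the usual Neumann eigenvalues, and we write $\mu_k(M)$.

The following class describes orders of magnitude in several parameters.

**Definition 2.1.** A *term* is a function on $\mathbb R^k$ built from the coordinates by rational linear combinations and applications of $\ell$. A function $\varphi$ on a subset of $\mathbb R^k$ is a *selection* if $\min_i|\varphi-T_i|$ is bounded for some finite list of terms $T_i$. A Lipschitz selection on all of $\mathbb R^k$ is *regular*.

A function $F(p)\ge0$ is *log-tame* if its domain has a finite tame partition such that, on each part, either $F=0$ or

$$F\asymp\exp\varphi(\log g_1,\dots,\log g_k)$$

with $\varphi$ regular and the $g_i$ positive and tame.

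For example, $p_1/\log\log(1/p_2)$ is log-tame for small positive $p_1,p_2$.

## 3 Spectral Analysis

We state the assumptions and the main theorem, and then describe the lemmas behind it. Complete proofs are in the appendices.

### 3.1 Assumptions

**Assumption 3.1** (Conditions on $M$ and $w$).

1. $M_p\subset\mathbb R^d$ is a tame family of bounded sets of dimension at most $m$, where $1\le m\le d$.
2. $w_p\ge0$ is a tame family of bounded functions on $M_p$.

The bounds on $M_p$ and $w_p$ may depend on $p$. We use two known results.

**Fact 3.2** (Preparation; Parusiński, 1994; Lion and Rolin, 1997). Let $g_1,\dots,g_k$ be tame functions of $(p,u)$, with $u\in\mathbb R$. After splitting the parameter set, finitely many tame functions of $p$ cut the $u$-axis into open intervals, on each of which

$$g_i=c_i(p)\,|u-\theta(p)|^{\alpha_i}\,U_i(p,u).$$

Here $c_i$ and $\theta$ are tame, $\theta(p)$ lies outside the interval, $\alpha_i\in\mathbb Q$, $U_i\asymp1$ and $|u-\theta|\,|\partial_uU_i|\lesssim1$.

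Suppose that $g_i\ge0$ and $u>0$. Add the numbers $|\theta(p)|$ to the cut points and fix $\delta>0$. If $\log u$ is at distance at least $\delta$ from the logarithm of every positive cut point, then $|u-\theta|\asymp\max(u,|\theta|)$. At such points,

$$g_i\asymp c_i'(p)\,u^{\alpha_i'}, \tag{5}$$

where the tame coefficient and the rational exponent depend only on the interval containing $u$.

**Fact 3.3** (Regular vectors; Valette, 2005; stated for families in Valette and Valette, 2021b). Let $A_p\subset\mathbb R^d$ be a tame family of sets with empty interior. There is a tame family of uniformly bi-Lipschitz homeomorphisms of $\mathbb R^d$ that maps $A_p$ into the union of the graphs of finitely many tame, uniformly Lipschitz functions $\xi_1\le\dots\le\xi_N$ on $\mathbb R^{d-1}$.

This is often phrased by saying that the tangent spaces of the image stay uniformly away from the vertical direction. The graph form follows by quasi-convex decomposition (Kurdyka and Parusiński, 2006), Lipschitz extension and sorting. Applying it $d-m$ times shows that $M$ is a finite union of tame bi-Lipschitz images of subsets of $\mathbb R^m$.

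### 3.2 Main Result: Order of the Neumann Eigenvalues

**Theorem 3.4** (Main Theorem). Suppose that Assumption 3.1 holds and $w_p(M_p)>0$. For every fixed $k\ge1$, the function $p\mapsto\mu_k(M_p,w_p)$ is log-tame.

In particular, if the parameter is a single number $t\downarrow0$, then either $\mu_k=0$ for all small $t$, or there are $J\ge0$ and $a_0,\dots,a_J\in\mathbb Q$ such that

$$\mu_k(M_t,w_t)\asymp t^{a_0}\prod_{j=1}^J\Big(\log_j\frac1t\Big)^{a_j}$$

for all small $t$. If the family depends tamely on further parameters that are held fixed as $t\downarrow0$, only finitely many such exponent vectors occur.

**Corollary 3.5.** Let $K_t\subset\mathbb R^d$ be a tame family of compact sets with non-empty connected interiors. Fix $\beta>0$ and a measurable $f$ that is bounded on $\bigcup_tK_t$. Then (3) holds as $t\downarrow0$, with exponents independent of $f$ and $\beta$.

*Proof.* Comparing densities in (2) shows that $\beta\lambda_*$ is within a factor $e^{\beta(\sup f-\inf f)}$ of $\mu_1(K_t^\circ)$. The latter is positive by Valette and Valette (2021a). Apply Theorem 3.4. ∎

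**Remark 3.6.** The constants depend on the family, and in Corollary 3.5 also on $\beta$ and $\sup f-\inf f$. We do not obtain a leading coefficient. We also do not treat $\beta\to\infty$, since $e^{-\beta f}$ is generally not tame in $\beta$.

### 3.3 Proof Sketch of Theorem 3.4

The induction is carried out for capacities. Given potentials $q_0,q_1\ge0$, define

$$\mathrm{cap}=\inf_\phi\mathcal Q(\phi),\qquad \mathcal Q(\phi)=\int_M w|\nabla\phi|^2+q_0\phi^2+q_1(\phi-1)^2, \tag{6}$$

where $\phi$ is locally Lipschitz on $M$.

**Lemma 3.7** (Capacities). Suppose that Assumption 3.1 holds, with $m=0$ also allowed. If $q_0,q_1\ge0$ are tame and bounded for each $p$, then $\mathrm{cap}$ is log-tame.

The second ingredient covers $M$ by boundedly many pieces that have no bottleneck at any scale.

**Lemma 3.8** (Poincaré pieces). Under Assumption 3.1, there are tame connected sets $P_1,\dots,P_N\subset M$ that cover $\{w>0\}$ up to a null set. Every neighborhood of a point of $P_i$ meets $P_i$ in a set of positive weight. There is a constant $C_1$ such that, for every ball and every locally Lipschitz $\phi$ with $\|\phi\|<\infty$,

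$$\inf_{a\in\mathbb R}\int_{P_i\cap B(x,r)}(\phi-a)^2w\le C_1r^2\int_{M\cap B(x,C_1r)}|\nabla\phi|^2w. \tag{7}$$

A function of small energy is thus nearly constant on each $P_i$. The small eigenvalues are comparable to those of a network on $N$ vertices, with masses $w(P_i)$ and with conductances given by Lemma 3.7. Appendix D deduces Theorem 3.4 in this way.

### 3.4 Strategy for Proving Lemma 3.7

We use induction on $m$. Away from boundedly many points, all the data look like a product with an interval.

**Lemma 3.9** (Local products). Let $g_1,\dots,g_k\ge0$ be tame on $\mathbb R^d$, with $d\ge1$. There are a non-empty finite tame set $Z$ and a constant $C_2$ with the following property. For $x\notin Z$ and $r=\mathrm{dist}(x,Z)$, there is a $C_2$-bi-Lipschitz embedding $\Psi_x:(-r/C_2,r/C_2)^d\to\mathbb R^d$, tame in $(p,x)$, such that $\Psi_x(0)=x$ and

$$g_i(\Psi_x(s,y))\asymp g_i(\Psi_x(0,y))$$

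at every point $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ of the cube.

We slice $M$ into shells according to the distance from $Z$. Each shell is covered by boundedly many product charts, so by induction it acts as a finite network with log-tame conductances. Consecutive shells are joined by conductances that are normalized volumes. The result is an infinite ladder of bounded width.

Eliminating the shells one at a time would lose a constant factor at each step. We instead divide the ladder into boundedly many blocks on which the conductances keep their order. On each block, a single change of variables separates the ladder into scalar problems, which can be solved explicitly. The solutions involve only sums, maxima and minima, and Appendix A shows that regular functions are stable under these operations.

## 4 Examples

**Theorem 4.1.** For each $J\ge1$ there is a semialgebraic family of uniformly bounded connected open sets $M_t\subset\mathbb R^{2J}$ with $\mu_1(M_t)\asymp1/\log_J(1/t)$. There is also such a family in $\mathbb R^4$ with $\mu_1(M_t)\asymp(\log\frac1t)^{-1/2}$.

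### 4.1 A Planar Neck

Let $M_t=\{|x|<1,\ |y|<h(x)\}$ with $h(x)=|x|+t$. After substituting $y=h\zeta$, the measure is $h\,dx\,d\zeta$ and $|\nabla\phi|^2\asymp\phi_x^2+h^{-2}\phi_\zeta^2$. Functions with zero mean in $\zeta$ have Rayleigh quotient $\gtrsim1$. So do even functions of $x$ with zero mean, by Lemma B.3.

An odd function of $x$ satisfies $\phi(x)^2\le\log(1+1/t)\int_0^1\phi'^2h$. The odd extension of $\log(1+x/t)$ attains the resulting bound up to a constant. Hence $\mu_1\asymp1/\log(1/t)$.

### 4.2 Taking Logarithms and Square Roots

Let $M_t\subset\mathbb R^m$, with $m\ge2$, be uniformly bounded, open and connected. Suppose that $\mu=\mu_1(M_t)\to0$ and $\mu\gtrsim1/L$, where $L=\log(1/t)$. For $b\in\{1,2\}$, set

$$M_t'=\{(r,\,r^bx,\,h(r)\zeta):t<r<1,\ x\in M_t,\ |\zeta|<1\},\qquad h(r)=t^{bm+1}r^{1-bm}.$$

Here $h\le t^2\le r^b$ and $|h'|\lesssim1$. In the coordinates $(r,x,\zeta)$, the measure is proportional to $r\,dr\,dx\,d\zeta$, and

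$$|\nabla\phi|^2\asymp\phi_r^2+r^{-2b}|\nabla_x\phi|^2+h^{-2}\phi_\zeta^2.$$

Functions of $r$ with zero mean have quotient $\gtrsim1$, and the gap of the cross-section at $r$ is $\mu r^{-2b}$. Separate variables and put $s=\log(1/r)$. This gives $\mu_1(M_t')\asymp\Xi$ provided that $\Xi\lesssim1$, where

$$\Xi=\inf_v\frac{\int_0^L\big(v'^2+\mu e^{2(b-1)s}v^2\big)\,ds}{\int_0^Lv^2e^{-2s}\,ds}.$$

For $b=2$, let $s_0=\frac12\log(1/\mu)$. If the numerator is 1, then $|v|\le1$ somewhere in $[s_0,s_0+1]$. Thus $v(s)^2\lesssim1+|s-s_0|$, and the denominator is $\lesssim s_0$. The function $v=(s_0-s)_+$ gives the matching bound, so $\Xi\asymp1/\log(1/\mu)$.

For $b=1$, a numerator equal to 1 forces $v^2\lesssim\mu^{-1/2}$, as one sees on intervals of length $\mu^{-1/2}\le L$. The function $v=e^{-\sqrt\mu s}$ gives the matching bound, so $\Xi\asymp\sqrt\mu$.

Starting from the planar neck, apply the construction $J-1$ times with $b=2$, or once with $b=1$. This proves Theorem 4.1. ∎

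## 5 Conclusion and Future Work

In a bounded tame family, every non-zero Neumann eigenvalue has the order of a finite product of rational powers of $t$ and of iterated logarithms, and logarithms of every depth are needed. At fixed temperature, this describes how the relaxation time of reflected Langevin dynamics responds to a tame regularization of its constraints.

It remains open whether the ratio of the two sides of (3) converges, and how large $J$ can be in a given dimension. A joint law in $t$ and $\beta$ would need a replacement for Lemma 3.9, because its charts preserve $f$ only up to constant factors.

## A Calculus of Log-Tame Functions

Terms are Lipschitz. Compositions, finite maxima and finite minima of selections are therefore selections, and the same holds for regular functions. It follows that log-tame functions are closed under sums, products, maxima, minima and quotients with non-zero denominator.

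**Lemma A.1.** Let $\varphi(c,s)$ be regular on $\mathbb R^k\times\mathbb R$.

(a) For $a\le b$, the quantities $\max_{[a,b]}\varphi$, $\min_{[a,b]}\varphi$ and $\log\int_a^{b+1}e^\varphi ds$ are given by regular functions of $(c,a,b)$.

(b) For each $c$, every interval $[a,b]$ splits into boundedly many intervals, on each of which $\varphi\ge-C$ throughout or $\varphi\le C$ throughout. The bounds do not depend on $c,a,b$.

(c) There are finitely many rationals $\alpha_j$, independent of $c$, such that $\varphi(c,s)-\sum_{j\ge0}\alpha_j\log_js$ stays bounded as $s\to\infty$ for each $c$. The function $\limsup_{s\to\infty}\varphi$ is regular, identically $+\infty$, or identically $-\infty$.

*Proof.* The *depth* of a term in given variables is the largest number of nested applications of $\ell$ around one of them. We use the inequality $|\ell(x)-\ell(y)|\le\ell(x-y)$. We also use that, whenever $|s-z|\le|s-z'|$,

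$$\ell(s-z')=\max\{\ell(s-z),\,\ell(z-z')\}+O(1). \tag{8}$$

*Step 1: a normal form.* We claim that a term $T$ of depth at most $h$ in $s$ satisfies

$$T(c,s)=\alpha s+S\big(c,\ell(s-z_1),\dots,\ell(s-z_N)\big)+O(1). \tag{9}$$

Here $\alpha\in\mathbb Q$ is called the *slope*, and the $z_i(c)$ are selections. The term $S$ has depth at most $h-1$ in its last $N$ variables, which do not appear if $h=0$. We also claim that, if $\alpha\ne0$, there is a selection $z(c)$ with

$$1+|T(c,s)|\asymp1+|s-z(c)|. \tag{10}$$

To deduce (10) from (9), let $z$ be a zero of $\alpha s+S$. It exists because $S$ is continuous and grows at most logarithmically in $s$. Then $T=\alpha(s-z)+O(1+\ell(s-z))$, which gives (10).

To see that $z$ is a selection, choose the point $z_i$ nearest to $z$. By (10), $\ell(z-z_i)=\ell(T(c,z_i))+O(1)$. By (8), every $\ell(z-z_j)$ is then a selection. Hence so is $z=-S/\alpha$.

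We prove (9) by induction on $h$. Write $T=\alpha s+T_0(c)+\sum_jq_j\ell(T_j)$, where the $T_j$ have smaller depth. If $T_j$ has slope zero, insert its normal form. Otherwise replace $\ell(T_j)$ by $\ell(s-z)$ using (10).

*Step 2: parts (a) and (b).* The functions in (a) are Lipschitz, and they extend to $b<a$ by replacing $b$ with $\max(a,b)$. It suffices to prove the following statement by induction on $h$.

> Let $I(c)$ be a compact interval whose endpoints are selections. Let $\varphi(c,s)$, for $s\in I(c)$, be continuous in $s$ and a selection among terms $T_i$ of depth at most $h$ in $s$. Then $\max_I\varphi$ and $\log(\max_Ie^\varphi+\int_Ie^\varphi)$ are selections, and (b) holds on $I$.

On an interval where every $T_i$ has bounded oscillation, so does $\varphi$. Indeed, its range is connected and lies in boundedly many intervals of bounded length. In particular,

$$|\varphi(s)-\varphi(s')|\lesssim1+|s-s'|. \tag{11}$$

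Let $Y$ consist of the endpoints of $I$, the points in (9) for all $T_i$, and the points in (10) for all differences $T_i-T_j$ of non-zero slope. Cut $I$ at the points of $Y$ and at the midpoints between consecutive ones. Each piece has the form $\{z\pm x:0\le x\le X\}$, where $z$ is a nearest point of $Y$ throughout the piece. Both $z$ and $X$ are selections. There are boundedly many pieces, so it suffices to treat one.

For $x\ge C'$ with $C'$ large, (10) shows that terms of different slopes cannot both be close to $\varphi$. By connectedness, the terms selected on this part of the piece have one common slope. For $x\le C'$, (11) gives $\varphi=\varphi(z)+O(1)$. By (8) and (9), we can therefore write

$$\varphi(z\pm x)=\alpha x+\psi(\ell(x)),$$

where $\alpha$ belongs to a fixed finite set and $\psi(\sigma)$ is a continuous selection on $[0,\ell(X)]$ of depth at most $h-1$. If $h=0$, then $\psi$ has bounded oscillation. In all cases $\psi$ satisfies (11).

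If $\alpha\ne0$, the increment of $\varphi$ from $x'$ to $x$ is $\alpha(x-x')+O(1+\ell(x-x'))$. Thus $\varphi$ is monotone up to $O(1)$, its maximum is an endpoint value up to $O(1)$, and $\int e^\varphi\lesssim\max e^\varphi$. All three assertions follow.

If $\alpha=0$ and $h=0$, then $\varphi=\varphi(z)+O(1)$, and the integral expression equals $\varphi(z)+\ell(X)+O(1)$. If $\alpha=0$ and $h\ge1$, apply the induction hypothesis to $\psi$ and to $\psi+\sigma$, using

$$\max e^\varphi+\int e^\varphi dx\asymp\max e^{\psi+\sigma}+\int e^{\psi+\sigma}d\sigma.$$

This comparison holds because the two integrals are equal. By (11), they dominate both maxima when $\ell(X)\ge1$, and otherwise the two maxima are comparable.

*Step 3: part (c).* By induction on its construction, each term equals

$$T_0(c)+\sum_j\alpha_j\log_js+O(1)\qquad\text{for }s\ge s_0(c),$$

where $T_0$ is a term and the error is uniform in $c$. Indeed, applying $\ell$ gives $\ell(T_0)+O(1)$ if all $\alpha_j$ vanish. Otherwise it gives $\log_{j+1}s+O(1)$ for the first $j$ with $\alpha_j\ne0$.

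Terms with different vectors $(\alpha_j)$ diverge from one another. By continuity, $\varphi(c,\cdot)$ eventually selects a single vector. This vector does not depend on $c$, because $\varphi$ is Lipschitz. If it is non-zero, the limit is $+\infty$ or $-\infty$. Otherwise the upper limit is Lipschitz and lies within $O(1)$ of one of the $T_0(c)$. ∎

**Lemma A.2.** If $F(p,u)$ is log-tame, measurable and integrable in $u\in\mathbb R$ for each $p$, then $\int F\,du$ is log-tame. Consequently, under Assumption 3.1, $w(A)$ is log-tame for every tame family $A$.

*Proof.* Apply Fact 3.2 to the functions $g_i$ of Definition 2.1 and to the indicators of the parts. On each resulting interval, $F$ is zero or $F\asymp e^{\varphi(c,\log v)}$. Here $v=|u-\theta|$ ranges over an interval $(a,b)$ with tame endpoints, $\varphi$ is regular, and $c$ consists of logarithms of tame functions of $p$.

If $b\le3a$, the integral has order $(b-a)e^{\varphi(c,\log a)}$. Otherwise substitute $v=e^s$ and use Lemma A.1(a), followed by (c) if $a=0$ or $b=\infty$. The last assertion follows from Fubini's theorem and the bi-Lipschitz parametrizations described after Fact 3.3. ∎

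## B Proofs of Lemmas 3.8 and 3.9

### B.1 A Normal Form Between Lipschitz Graphs

**Lemma B.1.** Let $g_1,\dots,g_k\ge0$ be tame on $\mathbb R^d$. After a tame bi-Lipschitz change of coordinates, there are tame Lipschitz functions $\xi_1\le\dots\le\xi_N$ on $\mathbb R^{d-1}$, with union of graphs $\Gamma$, such that the following hold.

(i) $g_i(x)\asymp g_i(\tilde x)$ whenever $|x-\tilde x|\le\frac12\mathrm{dist}(x,\Gamma)$.

(ii) Fix $j$ and a sign. Let $\gamma=|\xi_{j\pm1}-\xi_j|$, or $\gamma=\infty$ if there is no such neighbor. On each part of a finite tame partition of $\mathbb R^{d-1}$,

$$g_i(x',\xi_j(x')\pm u)\asymp c_i(x')\prod_l(u+b_l(x'))^{\alpha_{il}},\qquad0<u\le\tfrac34\gamma(x'), \tag{12}$$

with tame $c_i,b_l\ge0$ and rational $\alpha_{il}$.

*Proof.* Apply Fact 3.2 in each coordinate direction. Let $A$ be the closure of the union of the graphs of all cut functions and centers $\theta$, together with the points where some $g_i$ is not $C^1$. Then $A$ has empty interior, and off $A$ we have $|\nabla g_i|\lesssim g_i/\mathrm{dist}(\cdot,A)$. Gronwall's inequality gives (i) with $A$ in place of $\Gamma$. Now apply Fact 3.3 to $A$. Property (i) survives with a smaller fraction in place of $\frac12$, and chaining along a segment restores $\frac12$.

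In the range of (12), the distance to $\Gamma$ is comparable to $u$. By (i), changing $u$ by a bounded factor changes $g_i$ by a bounded factor. Use (5) in the variable $u$. On an interval whose endpoints have ratio greater than 4, the monomial estimate extends to the whole interval by this observation. On a shorter interval, $g_i$ is comparable to its value at the midpoint.

Thus $g_i$ is comparable to a piecewise monomial in $u$ whose pieces agree, up to constants, at the cut points $b_l$. This is (12). The factor with $b_0=0$ carries the first exponent, and the other $\alpha_{il}$ are the jumps of the exponent. ∎

The *base list* consists of all $c_i$ and $b_l$ (extended by zero), the indicators of the parts, the gaps $\xi_{j+1}-\xi_j$, and the traces $g_i(x',\xi_j(x'))$. These are non-negative tame functions on $\mathbb R^{d-1}$.

### B.2 Proof of Lemma 3.9

The statement is invariant under tame bi-Lipschitz changes of coordinates, so we use Lemma B.1. For $d=1$, take $Z=\Gamma$ and let the charts be translations.

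For $d>1$, let $Z'$ be given by induction for the base list, and put $Z=\Gamma\cap(Z'\times\mathbb R)$. Since the graphs are Lipschitz, a point $x=(x',x_d)$ satisfies

$$r\lesssim\mathrm{dist}(x,\Gamma)+\mathrm{dist}(x',Z').$$

If the first summand is the larger, a translation works by (i). Otherwise let $\psi(s,y')$ be the chart at $x'$, and set

$$\Psi(s,y',v)=\big(\psi(s,y'),\,H_{s,y'}(v)\big).$$

Here $H_{s,y'}$ is the increasing piecewise affine map that sends each $\xi_j(\psi(0,y'))$ to $\xi_j(\psi(s,y'))$ and has slope 1 on the two unbounded intervals.

Corresponding gaps are comparable because they belong to the base list. Hence $H$ is well defined, and its slopes lie in some $[1/C,C]$. The configurations of source and target nodes obeying these slope bounds form a convex set. On it, $H$ and $H^{-1}$ have bounded partial derivatives in the argument and in the nodes. It follows that $\Psi$ is bi-Lipschitz.

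The map $H$ sends nodes to nodes and midpoints of gaps to midpoints, and it changes the height $u$ in (12) by a bounded factor. Thus (12) and the traces give $g_i\circ\Psi(s,\cdot)\asymp g_i\circ\Psi(0,\cdot)$ everywhere. Finally, $\Psi(0,0,x_d)=x$. Shift the last coordinate and restrict to a cube. ∎

### B.3 Proof of Lemma 3.8

Call $\Omega\subset(0,\infty)^m$ *log-convex* if its image under the coordinatewise logarithm is convex. A *monomial* is a function $c\,u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ with tame $c(p)>0$ and rational exponents.

**Lemma B.2.** Let $g_1,\dots,g_k\ge0$ be tame on $\mathbb R^m$. Up to a null set, $\mathbb R^m$ is covered by the images of finitely many tame bi-Lipschitz embeddings $\Phi:\Omega\to\mathbb R^m$. Each $\Omega$ is open and log-convex, and each $g_i\circ\Phi$ is zero or comparable to a monomial.

*Proof.* The case $m=0$ is trivial. For the induction step, use Lemma B.1 and take an embedding $\Phi':\Omega'\to\mathbb R^{m-1}$ for the base list. Its image lies in a single part of each partition. Fix $j$ and a sign, and discard the case $\gamma\circ\Phi'=0$.

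If $\gamma$ is finite, choose a monomial $\varrho$ and an integer $L$ with $\gamma/L\le\varrho\le\gamma/4$ on $\Omega'$. For the multiples $\tau$ of $1/L$ in $[0,\frac12]$, use the bi-Lipschitz maps

$$(u',u)\mapsto\big(\Phi'(u'),\ \xi_j\pm(\tau\gamma+u)\big),\qquad u'\in\Omega',\quad0<u<\varrho(u').$$

They cover the half of the band adjacent to $\xi_j$, up to a null set. If $\gamma=\infty$, omit $\tau\gamma$ and allow all $u>0$.

These domains are log-convex. By (12), each $g_i$ is zero on them or comparable to a product of powers of sums of monomials. Subdivide according to which monomial is largest in each sum. The subdividing conditions are linear in logarithmic coordinates, so the pieces remain log-convex. ∎

**Lemma B.3.** Let $\Omega$ be open and log-convex with finite diameter $D$, and let $\varrho$ be a monomial that is integrable on $\Omega$. Every locally Lipschitz $\phi\in L^2(\varrho)$ satisfies

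$$\inf_a\int_\Omega(\phi-a)^2\varrho\le16D^2\int_\Omega|\nabla\phi|^2\varrho.$$

*Proof.* By exhaustion and mollification, we may assume that $\overline\Omega\subset(0,\infty)^m$ and that $\phi$ is smooth near $\overline\Omega$ with mean zero. In logarithmic coordinates, the measure has a log-affine density on a convex set.

We use the localization lemma of Kannan et al. (1995). If two bounded continuous functions on a bounded convex set have integrals that are respectively zero and positive, then the same holds on some segment, weighted by the $(m-1)$st power of a non-negative affine function. It therefore suffices to prove

$$\mathrm{Var}_\nu(\phi\circ u)\le16D^2\int_0^1|\nabla\phi(u(s))|^2\,\nu(s)\,ds$$

for curves $u_i(s)=x_i^{1-s}y_i^s$ with $x,y\in\overline\Omega$, and for log-concave probability densities $\nu>0$ on $(0,1)$.

Let $F$ be the distribution function of $\nu$ and put $\bar F=1-F$. By log-concavity, $\nu/F$ is non-increasing and $\nu/\bar F$ is non-decreasing. Let $s$ lie above the median $s_0$. For $v\ge s$ we have $\nu(v)\le2\nu(s)$, and for $v\le s$ we have $\nu(v)\le\nu(s)/\bar F(s)$. Integrating these two bounds gives

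$$\bar F(s)/\nu(s)\le2\min(s,1-s).$$

For $g=\phi\circ u-\phi(u(s_0))$, integration by parts gives $\int_{s_0}^1g^2\nu=2\int_{s_0}^1gg'\bar F$. Use Cauchy–Schwarz, and argue symmetrically below $s_0$, to obtain

$$\int_0^1g^2\nu\le16\int_0^1\min(s,1-s)^2g'^2\,\nu.$$

Each $u_i$ is monotone and convex, so $\min(s,1-s)|u_i'(s)|\le|x_i-y_i|$. Hence $\min(s,1-s)|g'|\le D|\nabla\phi|$, which completes the proof. ∎

To prove Lemma 3.8, write $M$ as a finite union of bi-Lipschitz images of subsets of $\mathbb R^m$. Apply Lemma B.2 to each pullback of $w$, extended by zero. Let the $P_i$ be the images of those non-empty $\Omega$ on which the weight is non-zero.

The preimage of $P_i\cap B(x,r)$, if non-empty, lies in a coordinate cube of side $O(r)$ centered at one of its points. The intersection of this cube with $\Omega$ is log-convex, and its image lies in $B(x,Cr)$. Lemma B.3 gives (7). The remaining assertions hold because $\Omega$ is open and connected. ∎

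## C Proof of Lemma 3.7

For $m=0$, the set $M$ is finite and $\mathrm{cap}=\sum_Mq_0q_1/(q_0+q_1)$, with $0/0=0$. This is tame. We now assume that $m\ge1$ and that the lemma holds for $m-1$.

### C.1 Several Terminals

For bounded potentials $q_1,\dots,q_N\ge0$ and $a\in\mathbb R^N$, define

$$\Lambda(a)=\inf_\phi\int_Mw|\nabla\phi|^2+\sum_iq_i(\phi-a_i)^2.$$

For $S\subset\{1,\dots,N\}$, the value $\Lambda(\mathbf 1_S)$ is a capacity of the form (6).

**Lemma C.1.** Let $\gamma_{ij}=\min\{\Lambda(\mathbf 1_S):i\in S,\ j\notin S\}$. Then $\Lambda(a)\asymp\sum_{i<j}\gamma_{ij}(a_i-a_j)^2$, with constants depending only on $N$.

*Proof.* $\Lambda$ is a non-negative quadratic form that vanishes on constants, so $\Lambda(a)=\sum_{i<j}c_{ij}(a_i-a_j)^2$. Replacing $\phi$ by $T\circ\phi$ shows that $\Lambda(T\circ a)\le\mathrm{Lip}(T)^2\Lambda(a)$. Taking $a=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ and $T=|\cdot|$ gives $c_{ij}\ge0$. Hence $c_{ij}\le\gamma_{ij}$.

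Conversely, between $a_i$ and $a_j$ there is an open interval of length at least $|a_i-a_j|/N$ that contains no coordinate of $a$. Truncating to this interval gives $\gamma_{ij}(a_i-a_j)^2\le N^2\Lambda(a)$. ∎

### C.2 Reduction to a Ladder

Take the pieces $P_i$ of Lemma 3.8. Apply Lemma 3.9 to $\mathbf 1_M,w,q_0,q_1$ and the $\mathbf 1_{P_i}$, all extended by zero, and put $\rho(x)=\mathrm{dist}(x,Z)$. Fix a small $\varepsilon>0$, depending only on $d,C_1,C_2$, and a finite $\varepsilon/2$-net of the unit sphere. For $\nu=(z,v)$ with $z\in Z$ and $v$ in the net, define

$$V_\nu=\{x:|x-z-\rho(x)v|<\varepsilon\rho(x)\},\qquad S_\nu(r)=V_\nu\cap\{e^{-\varepsilon}r\le\rho\le e^\varepsilon r\}.$$

Normalizing the functions $(\varepsilon-|(x-z)/\rho(x)-v|)_+$ gives a partition of unity $\omega_\nu$ on $\mathbb R^d\setminus Z$. Each $\omega_\nu$ vanishes outside $V_\nu$ and satisfies $|\nabla\omega_\nu|\lesssim1/\rho$.

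If $S_\nu(r)$ is non-empty, it lies in $B(z+rv,3\varepsilon r)$, and $\rho(z+rv)\ge r/2$. In that case, let $U_\nu(r)$ be the image under $\Psi_{z+rv}$ of the open cube of half-side $4C_2\varepsilon r$. By invariance of domain, it is open and contains $B(z+rv,4\varepsilon r)$. If $S_\nu(r)$ is empty, put $U_\nu(r)=\emptyset$.

The *channels* of the ladder are the pairs $(\nu,i)$ and two *terminals*, $0$ and $1$. For a vector $a$ indexed by the channels, set

$$\Lambda_{\nu,r}(a)=\inf_\phi\int_{M\cap U_\nu(r)}w|\nabla\phi|^2+q_0(\phi-a_0)^2+q_1(\phi-a_1)^2+r^{-2}w\sum_i\mathbf 1_{P_i}(\phi-a_{\nu i})^2.$$

The *rung form* and the *rail conductances* at radius $r$ are

$$G_r(a)=\sum_\nu\Lambda_{\nu,r}(a)+r^{-2}\sum_{\nu,\nu',i}w\big(P_i\cap S_\nu(r)\cap S_{\nu'}(r)\big)(a_{\nu i}-a_{\nu'i})^2,$$

$$\kappa_{\nu i}(r)=r^{-2}\,w\big(P_i\cap S_\nu(r)\big).$$

In the chart $\Psi_{z+rv}$, the set $M\cap U_\nu(r)$ is a product $I\times M'$, where $I$ is an interval and $M'$ is tame of dimension at most $m-1$. All coefficients in $\Lambda_{\nu,r}$ are comparable to functions on $M'$. Therefore $\Lambda_{\nu,r}$ is comparable to $|I|$ times the corresponding form on $M'$. One inequality follows by extending test functions constantly along $I$, and the other by Fubini's theorem.

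By the induction hypothesis and Lemmas C.1 and A.2,

$$G_r(a)\asymp\sum_{j<k}g_{jk}(r)(a_j-a_k)^2, \tag{13}$$

where $j,k$ run over the channels, and all $g_{jk}$ and $\kappa_{\nu i}$ are log-tame in $(p,r)$.

Let $r_0>r_1>\cdots$ satisfy $r_0\ge\sup_M\rho$ and $\varepsilon'\le\log(r_n/r_{n+1})\le\varepsilon$ for some fixed $\varepsilon'>0$. The *ladder energy* of a sequence of vectors $a^n$ with entries in $[0,1]$ is

$$\mathcal L(a)=\sum_nG_{r_n}(a^n)+\sum_{n,\nu,i}\kappa_{\nu i}(r_n)\big(a^{n+1}_{\nu i}-a^n_{\nu i}\big)^2.$$

Call the sequence *$n_0$-admissible* if $a^n_0=0$ and $a^n_1=1$ for all $n$, and if, for each $z\in Z\cap M$, all entries $a^n_{(z,v)i}$ with $n\ge n_0$ have a common value $a_z$. The last condition expresses continuity at $z$. Let $E(n_0)$ be the infimum of $\mathcal L$ over such sequences.

**Lemma C.2.** We have $\mathrm{cap}\asymp\lim_{n_0\to\infty}E(n_0)$, with constants that may depend on $\varepsilon'$.

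*Proof.* The limit exists because $E(n_0)$ is non-increasing.

Given a test function $\phi$, truncate it to $[0,1]$. Compose it with a 2-Lipschitz map of $[0,1]$ into itself that fixes 0 and 1 and is constant near each value $\phi(z)$, $z\in Z\cap M$. This multiplies $\mathcal Q$ by at most 4 and makes $\phi$ constant near these points.

For a suitable $C_3$ depending on $d$ and $C_2$, the ball $B=B(z+r_nv,C_3\varepsilon r_n)$ contains $U_\nu(r_n)$ and $S_\nu(r_{n-1})$. Let $a^n_{\nu i}\in[0,1]$ be an optimal constant in (7) for this ball. For $z\in M$ and large $n$, we can take it to be $\phi(z)$, so the sequence is admissible.

If either of the two sets is non-empty, then for small $\varepsilon$ the $C_1$-fold dilate of $B$ lies in the shell $\{r_n/2\le\rho\le2r_n\}$. If both are empty, $a^n_{\nu i}$ does not enter $\mathcal L$. Use $\phi$ itself in each $\Lambda_{\nu,r_n}$. For the other terms, use

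$$w(A)(a-a')^2\le2\int_A(\phi-a)^2w+2\int_A(\phi-a')^2w.$$

By (7), every term at level $n$ is bounded by a constant times the part of $\mathcal Q(\phi)$ in the shells $n$ and $n+1$. The shells have bounded overlap, so $\mathcal L(a)\lesssim\mathcal Q(\phi)$.

Conversely, take an admissible sequence. Choose functions $\phi_{\nu,n}$ that attain $\Lambda_{\nu,r_n}(a^n)$ up to errors with arbitrarily small sum. For $z\in Z\cap M$ and all sufficiently large $n$, we may take $\phi_{\nu,n}=a_z$. The extra cost is at most a constant times the integral of $q_0+q_1$ over a small ball around $z$, which is arbitrarily small.

Let $\chi_n$ be the piecewise linear hat functions with nodes $r_n$, and set

$$\phi=\sum_{\nu,n}\chi_n(\rho)\,\omega_\nu\,\phi_{\nu,n}.$$

On $M$, the factor $\chi_n(\rho)\omega_\nu$ vanishes outside $S_\nu(r_n)$, whose closure lies in $U_\nu(r_n)$. Thus $\phi$ is locally Lipschitz on $M\setminus Z$. It equals $a_z$ near each $z\in Z\cap M$, so it extends to $M$.

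By convexity, the potential terms of $\mathcal Q(\phi)$ and the contribution of $\sum\chi_n\omega_\nu\nabla\phi_{\nu,n}$ are controlled by the forms $\Lambda_{\nu,r_n}$. For the rest of the gradient, consider almost any $x\in P_i$ with $r_{n+1}<\rho(x)\le r_n$. Only the levels $n'\in\{n,n+1\}$ and the indices $\nu$ with $x\in V_\nu$ contribute, and for these $x\in S_\nu(r_n)\cap S_\nu(r_{n+1})$.

Fix one such index $\nu_0$. The gradients of the partition of unity sum to zero, so the remaining part of $|\nabla\phi(x)|$ is at most a constant times

$$r_n^{-1}\sum_{\nu,n'}\Big(|\phi_{\nu,n'}(x)-a^{n'}_{\nu i}|+|a^{n'}_{\nu i}-a^n_{\nu i}|+|a^n_{\nu i}-a^n_{\nu_0i}|\Big).$$

Square this, multiply by $w$ and integrate. The three summands are controlled respectively by the last term of $\Lambda_{\nu,r_{n'}}$, by the rails, and by the second sum in $G_{r_n}$. Since the $P_i$ cover $\{w>0\}$ up to a null set, $\mathrm{cap}\lesssim\mathcal L(a)$. ∎

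### C.3 Evaluation of Finite Ladders

Consider $N$ channels and finitely many *sites* $s_0<s_1<\cdots$, with spacings between a fixed positive constant and 1. The energy is

$$\sum_n\sum_i\kappa_i(s_n)(a^{n+1}_i-a^n_i)^2+\sum_n\sum_{i<j}g_{ij}(s_n)(a^n_i-a^n_j)^2,$$

with no rail after the last site. The sites are divided into a fixed number of consecutive *segments*. On each segment, every conductance is either identically zero or comparable to $e^{\varphi(c,s)}$ for a fixed regular function $\varphi$. Let $E$ be the minimal energy when two given channels take the values 0 and 1 at $s_0$.

**Lemma C.3.** There is an integer $L$, depending only on the regular functions, with the following property. Among ladders with more than $L$ sites in each segment, either $E$ is always zero, or $\log E$ equals a regular function of $c$ and the endpoints of the segments, up to $O(1)$.

*Proof. Step 1: one channel.* Let $n\ge1$, and consider

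$$\sum_{l=0}^{n-1}\kappa_l(y_{l+1}-y_l)^2+\sum_{l=0}^ng_ly_l^2$$

with $y_0$ and $y_n$ prescribed. Put

$$R_k=\sum_{l<k}\frac1{\kappa_l},\qquad G_k=\sum_{l\le k}g_l,\qquad\sigma=\max_{0\le k\le n}\min\Big(G_k,\frac1{R_k}\Big),$$

and define $\sigma'$ in the same way from the other end. We claim that the minimum is comparable to

$$\sigma y_0^2+\sigma'y_n^2+(y_0-y_n)^2/R_n. \tag{14}$$

This is immediate if all $\kappa_l$ vanish, so assume that they are positive.

The last summand is a lower bound by Cauchy–Schwarz. For each $k$, either $|y_l|\ge|y_0|/2$ for all $l\le k$, or $y$ changes by at least $|y_0|/2$ on this range. The energy is therefore at least $\frac14y_0^2\min(G_k,1/R_k)$, and the other end is symmetric.

For the upper bound, suppose first that $G_nR_n\le1$. Then $\sigma=\sigma'=G_n$, and we interpolate linearly in $R_l$. Otherwise let $k$ be the first index with $G_kR_k>1$. The sequence $y_0(1-R_l/R_k)_+$ vanishes at $l=n$ and has energy at most $y_0^2(1/R_k+G_{k-1})\le2\sigma y_0^2$. Adding its counterpart from the other end proves the claim.

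Suppose that $\kappa$ and $g$ are each zero or of the form $e^{\varphi(c,s)}$ up to constants. Then $G_k$, and $R_k$ for $k\ge1$, are comparable to the integrals in Lemma A.1(a). The index $k=0$ contributes $g_0$ to $\sigma$. Hence each coefficient in (14) is identically zero, or its logarithm is a regular function of $c$ and the two end sites, up to $O(1)$.

*Step 2: separating the channels.* A *block* is a run of at least two consecutive sites in one segment. Take any rooted spanning tree on the channels. Let $i^+$ be the parent of $i$, and let $D_i$ consist of $i$ and its descendants. Set $y_i=a_i-a_{i^+}$, with $y_i=a_i$ at the root, and define

$$\hat\kappa_i=\sum_{j\in D_i}\kappa_j,\qquad\hat g_i=\sum_{j\in D_i,\ k\notin D_i}g_{jk}.$$

Each $a_j$ is the sum of the $y_i$ over those $i$ with $j\in D_i$. By Cauchy–Schwarz, the energy of the block is at most $N$ times

$$\sum_i\Big[\sum_n\hat\kappa_i(s_n)(y_i^{n+1}-y_i^n)^2+\sum_n\hat g_i(s_n)(y_i^n)^2\Big]. \tag{15}$$

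Call the block *ordered* if the $\kappa_i$ can be listed in an order that is decreasing, up to a constant factor, at all its sites, and the same is true of the $g_{ij}$. For an ordered block we construct a tree for which the reverse inequality also holds.

Begin with singleton clusters and, as in Kruskal's algorithm, go through the pairs $\{j,k\}$ in decreasing order of $g$. The root of a cluster is its earliest channel in the order of $\kappa$. Whenever a pair $e$ joins two different clusters, merge them by making the later root $i$ a child of the earlier root $i^+$.

The set $D_i$ is then the cluster of $i$ just before this merger. Hence $\hat\kappa_i\lesssim\kappa_i\lesssim\kappa_{i^+}$, and at the final root $\hat\kappa_i\lesssim\kappa_i$ and $\hat g_i=0$. This bounds the rail terms of (15) by the original rail terms.

No pair leaving $D_i$ precedes $e$, so $\hat g_i\lesssim g_e$. Moreover, $i$ and $i^+$ are connected by a path of pairs that come no later than $e$. Thus $\hat g_iy_i^2$ is bounded by the original rung terms at the same site. This proves the reverse inequality.

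*Step 3: joining the blocks.* Divide each segment into $L$ blocks, with consecutive blocks sharing an end site, and choose a tree for each block. Replace the energy of each block by (15), keep the rails between segments, and call the new minimum $F$. Then $E\lesssim F$ for every choice. If all blocks are ordered and the trees come from Step 2, then $E\asymp F$.

The variables $y_i$ are independent inside a block. By (14), $F$ is comparable to the minimum of $\sum_eb_e\,l_e^2$ over the values at the end sites of the blocks. Here the $l_e$ are boundedly many affine functions that depend only on the trees. The $b_e$ are the coefficients in (14) and the rail conductances between segments.

For fixed affine functions,

$$\min\sum_eb_e\,l_e^2\asymp\min_S\max_{e\notin S}b_e, \tag{16}$$

where $S$ ranges over the sets for which the $l_e$, $e\in S$, have a common zero, and an empty maximum is 0. The upper bound follows by inserting a fixed common zero. For the lower bound, let $b_*>0$ be the right-hand side. The functions $l_e$ with $b_e\ge b_*$ have no common zero, so the sum of their squares is bounded below by a positive constant.

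For each choice of trees, $F$ is therefore identically zero, or $\log F$ is, up to $O(1)$, a regular function of $c$ and the end sites of the blocks.

*Step 4: choosing the blocks.* Apply Lemma A.1(b) to all pairwise differences of the regular functions on a segment. This gives at most $L$ intervals, with $L$ bounded, on each of which every two conductances compare in a fixed direction up to a constant. Every tournament has a Hamiltonian path, so these comparisons give the orders required in Step 2.

Any non-decreasing list of $L-1$ real cut points in a segment can be moved by $O(1)$ to distinct interior sites. This preserves orderedness, with a larger constant, and changes regular functions by $O(1)$. Consequently $E$ is comparable to the minimum of the formula in Step 3 over all trees and all real cut points. Repeated use of Lemma A.1(a) completes the proof. ∎

### C.4 Completing the Proof of Lemma 3.7

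We choose the radii so that Lemma C.3 applies. Apply (5), in the variable $r$, to all tame functions and indicators that describe the log-tame conductances $g_{jk}$ and $\kappa_{\nu i}$. Add the cut point $R=1+2\sup_M\rho$, and use the variable $s=\log(1/r)$ on the range $r<R$.

Let $N_*$ bound the number of cut points, and put $\delta=\varepsilon/(N_*+1)$. Discard the intervals between consecutive cut points whose length in $s$ is less than $\delta$. This is a tame condition on $p$. Shorten each remaining interval by $\delta/3$ at each finite end.

Fill the shortened intervals with sites, including their endpoints, at spacings between $\delta/(6L)$ and $\delta/(3L)$. Each interval then has more than $L$ sites, consecutive sites are at most $\varepsilon$ apart, and $r_0\ge e^{-\varepsilon}R\ge\sup_M\rho$. Thus Lemma C.2 applies.

By (5), each conductance on each of these segments is zero or comparable to $e^{\varphi(c,s)}$ with $\varphi$ regular. The vector $c$ consists of logarithms of tame functions of $p$, among which we include the cut points. The functions $\varphi$ do not depend on the spacing. We may therefore take $L$ from Lemma C.3 for the finite ladders defined next.

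The last segment is infinite. Let $A=s_{n_0}$ be a large site, and let $B\ge A+1$ be another site. Define $E(A,B)$ by making these changes to the ladder, with its rungs given by (13):

- Keep only the sites up to $B$, and start a new segment at $A$.
- Prescribe the terminal values only at $s_0$, and give both terminals rails of conductance $e^B$.
- At sites $s\ge A$, for each $z\in Z\cap M$, add $e^B$ to the rails of the channels $((z,v),i)$ and to all rungs between them.

The minimum $E(A,B)$ is non-decreasing in $B$, and minimizers can be taken with entries in $[0,1]$. An $n_0$-admissible sequence pays none of the added terms, so $E(A,B)\lesssim E(n_0)$. The latter is finite for large $n_0$ by Lemma C.2. As $B\to\infty$, a diagonal subsequence of minimizers converges to an $n_0$-admissible sequence. Fatou's lemma gives $\lim_BE(A,B)\asymp E(n_0)$, and hence

$$\mathrm{cap}\asymp\lim_{A\to\infty}\lim_{B\to\infty}E(A,B).$$

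By Lemma C.3, $E(A,B)$ is identically zero or comparable to $e^{\Phi(c,A,B)}$ with $\Phi$ regular. Apply Lemma A.1(c), first in $B$ and then in $A$. The value $+\infty$ is excluded because $\mathrm{cap}\le\int_Mq_1<\infty$. On each part of the parameter set, $\mathrm{cap}$ is therefore zero or comparable to the exponential of a regular function of $c$. This completes the induction. ∎

## D Proof of Theorem 3.4

Take the pieces $P_1,\dots,P_N$ of Lemma 3.8, and let $D=\max_i\mathrm{diam}\,P_i$. This is a positive tame function. Constants may now depend on $k$.

**A general upper bound** We first show that

$$\mu_k\lesssim D^{-2}. \tag{17}$$

A connected piece of diameter $D$ contains $k+1$ points at mutual distances at least $D/(2k)$. For each such point $x$, the weight $w(B(x,r))$ is positive, and it is log-tame in $(p,x,r)$ by Lemma A.2.

Only boundedly many cut points occur in (5). Hence $[D/(16k),D/(8k)]$ contains an interval $[r,(1+c_0)r]$, with a fixed $c_0>0$, on which this weight varies by a bounded factor. The radial cutoff between these two radii has Rayleigh quotient $\lesssim D^{-2}$. The $k+1$ cutoffs have disjoint supports, which proves (17).

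**Comparison with a finite network** For $a\in\mathbb R^N$, put

$$Q(\phi,a)=\mathcal E(\phi)+D^{-2}\sum_i\int_{P_i}(\phi-a_i)^2w,\qquad\Lambda(a)=\inf_\phi Q(\phi,a),\qquad W(a)=\sum_iw(P_i)a_i^2.$$

Let $\hat\mu_0\le\dots\le\hat\mu_{N-1}$ be the eigenvalues of $\Lambda$ relative to $W$. Taking $\phi=0$ shows that they are at most $D^{-2}$. Set $\hat\mu_k=D^{-2}$ for $k\ge N$. We claim that $\mu_k\asymp\hat\mu_k$.

Given $\phi$, let $a_i$ be its weighted mean on $P_i$. By (7),

$$\Lambda(a)\lesssim\mathcal E(\phi),\qquad\|\phi\|^2\le2W(a)+CD^2\mathcal E(\phi).$$

Suppose that all Rayleigh quotients on a space of dimension $k+1$ are at most $\mu\le D^{-2}/(2C)$. Then $\|\phi\|^2\le4W(a)$ on that space. The map $\phi\mapsto a$ is thus injective, and $\hat\mu_k\lesssim\mu$. Together with $\hat\mu_k\le D^{-2}$, this gives $\hat\mu_k\lesssim\mu_k$.

For the converse, (17) lets us assume that $D^2\hat\mu_k$ is below a small constant. In particular, $k<N$. Take $W$-orthonormal eigenvectors $a^0,\dots,a^k$. For small $\eta>0$, choose $\phi_j$ with $Q(\phi_j,a^j)\le\hat\mu_k+\eta$. For $a=\sum_jb_ja^j$ and $\phi=\sum_jb_j\phi_j$, we have

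$$Q(\phi,a)\le(k+1)(\hat\mu_k+\eta)W(a),\qquad W(a)\le2N\|\phi\|^2+2D^2Q(\phi,a).$$

The last term can be absorbed, so $W(a)\lesssim\|\phi\|^2$. The $\phi_j$ therefore span a space of dimension $k+1$ on which $\mathcal E(\phi)\lesssim(\hat\mu_k+\eta)\|\phi\|^2$. Letting $\eta\to0$ proves the claim.

**Eigenvalues of the network** By Lemmas 3.7 and C.1, we may replace $\Lambda(a)$ by $\sum_{i<j}\gamma_{ij}(a_i-a_j)^2$ with log-tame $\gamma_{ij}$. This changes the eigenvalues by bounded factors. The masses $w(P_i)$ are positive and log-tame by Lemma A.2.

Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of this network, with $e_0=1$. By the Cauchy–Binet formula, $e_j$ is a fixed polynomial with non-negative coefficients in the $\gamma_{ij}$ and the $1/w(P_i)$. It is therefore log-tame.

Since the eigenvalues are non-negative, $e_j$ is comparable to the product of the $j$ largest. The $j$th largest eigenvalue is thus zero where $e_j=0$, and comparable to $e_j/e_{j-1}$ elsewhere. Hence $\hat\mu_k$ is log-tame, and so is $\mu_k$.

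**One parameter** For small $t$, the parameter stays in one part of the partition in Definition 2.1, and each positive tame function satisfies $g_i(t)\asymp t^{\alpha_i}$ with $\alpha_i\in\mathbb Q$. Unless $\mu_k=0$ on this part, $\log\mu_k$ is a regular function of $s=\log(1/t)$ up to $O(1)$. Lemma A.1(c) gives

$$\log\mu_k=-a_0s+\sum_{j=1}^Ja_j\log_js+O(1)$$

with rational $a_j$. Since $\exp(\log_js)=\log_j(1/t)$ for $j\ge1$, this is the asserted law.

If there are further fixed parameters, Fact 3.2 leaves only finitely many possibilities for the part and for the exponents $\alpha_i$. These determine the $a_j$, so only finitely many exponent vectors occur. ∎
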